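\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{result}[theorem]{Result}

\newcommand{\E}{\mathbf{E}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}

\title[Traces of high powers of patterned random matrices]{The threshold for Gaussian fluctuations of traces of high powers of patterned random matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the standardized trace of the $p_n$-th power of an $n\times n$ random circulant, symmetric circulant, Toeplitz, reverse circulant or Hankel matrix, with $p_n$ even in the last two cases. For Gaussian entries we show that it converges to $N(0,1)$ in total variation if and only if $(p_n-\log n)/\sqrt{\log n}\to-\infty$. The known sufficient condition was $p_n=o(\log n/\log\log n)$. If the ratio has a finite limit $\theta$, the limiting law is $N(0,\Phi(-\theta))$. When $p_n\to\infty$, the same limits hold in distribution for all standardized i.i.d.\ inputs with $\log\E|X|^q=o(q^2)$, and in total variation if the input also satisfies Doeblin's condition.
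\end{abstract}
\maketitle

\section{Introduction and main results}

If $\lambda_1,\dots,\lambda_n$ are the eigenvalues of a matrix $A_n$, then
$$
\Tr(A_n^p)=\sum_{k=1}^n\lambda_k^p
$$
is the linear statistic with test function $x^p$. Central limit theorems (CLTs) for linear statistics of sample covariance and Wigner matrices have a long history; see \cite{jonsson}, \cite{lp} and their references. For fixed powers of Toeplitz and Hankel matrices see \cite{lsw}, and for fixed powers of a large class of patterned matrices see \cite{kms}, \cite{kms2}.

In this article we determine how fast $p$ may grow with $n$ for five patterned matrices. They are built from an \emph{input sequence} $\{x_j:j\ge0\}$. Rows and columns are numbered from $0$ to $n-1$.

\vspace{.15cm}
\noindent{\bf Circulant matrix:} $C_n$ has entries $x_{(j-i)\bmod n}$.

\vspace{.15cm}
\noindent{\bf Symmetric circulant matrix:} $SC_n$ has entries $x_{\min(|i-j|,\,n-|i-j|)}$.

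\vspace{.15cm}
\noindent{\bf Toeplitz matrix:} $T_n$ has entries $x_{|i-j|}$.

\vspace{.15cm}
\noindent{\bf Reverse circulant matrix:} $RC_n$ has entries $x_{(i+j)\bmod n}$.

\vspace{.15cm}
\noindent{\bf Hankel matrix:} $H_n$ has entries $x_{i+j}$.

\vspace{.15cm}
Throughout, $A_n$ is one of these matrices. We call a sequence $\{p_n\}$ of positive integers \emph{admissible} if all its terms are even when $A_n$ is $RC_n$ or $H_n$. For the other three matrices every sequence is admissible. Put
$$
W_n=\frac{\Tr(A_n^{p_n})-\E\Tr(A_n^{p_n})}{\sqrt{\var(\Tr(A_n^{p_n}))}},\qquad
\theta_n=\frac{p_n-\log n}{\sqrt{\log n}} .
$$
Our starting point is the following result. It is due to Chatterjee for $T_n$ and to Adhikari and Saha for the other four matrices.

\begin{result}[Theorem 4.5 in \cite{ch}; Theorems 2 and 3 in \cite{as}]\label{res:old}
Suppose the inputs are i.i.d.\ standard normal, $\{p_n\}$ is admissible and $p_n=o(\log n/\log\log n)$. Then $W_n$ converges to $N(0,1)$ in total variation.
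\end{result}

Rajasekaran \cite{raj} extended this to correlated Gaussian entries, in the same range of $p_n$. We know of no total variation result for these matrices in a larger range. Our first theorem gives the exact range.

\begin{theorem}\label{thm:gauss}
Suppose the inputs are i.i.d.\ standard normal and $\{p_n\}$ is admissible. If $\theta_n\to-\infty$, then $W_n$ converges to $N(0,1)$ in total variation. Otherwise $W_n$ does not converge to $N(0,1)$, even in distribution.
\end{theorem}

The next theorem describes the transition and shows that it is universal. We consider i.i.d.\ copies of a real random variable $X$ with
\begin{equation}\label{eq:mom}
\E X=0,\qquad \E X^2=1,\qquad \log\E|X|^q=o(q^2)\quad(q\to\infty).
\end{equation}
This allows bounded, subgaussian and stretched exponential laws. We say that $X$ satisfies \emph{Doeblin's condition} if its law dominates a positive multiple of Lebesgue measure on some nondegenerate interval. Let $\Phi$ be the standard normal distribution function, and let $N(0,0)$ be the point mass at $0$.

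\begin{theorem}\label{thm:main}
Suppose the inputs are i.i.d.\ and satisfy \eqref{eq:mom}. Let $\{p_n\}$ be admissible, with $p_n\to\infty$ and $\theta_n\to\theta\in[-\infty,\infty]$. Then
$$
W_n\ \text{ converges in distribution to }\ N\big(0,\Phi(-\theta)\big).
$$
If $\theta<\infty$ and the input satisfies Doeblin's condition, the convergence holds in total variation.
\end{theorem}

Total variation convergence for non-Gaussian inputs is raised as a problem in the concluding remarks of \cite{as}. Theorem \ref{thm:main} answers it for growing powers, under the stated conditions. We show in Section \ref{sec:remarks} that $o(q^2)$ cannot be replaced by $O(q^2)$ in \eqref{eq:mom}.

For sums of high powers or exponentials of i.i.d.\ variables, such transitions are known from \cite{bkl}, \cite{bbm} and \cite{janssen}. A variance factor $\Phi$ in a critical window appears in Kabluchko \cite[Theorem 1.3]{kab}. With Gaussian input, the traces of powers of $C_n$, $SC_n$ and $RC_n$ are essentially sums of this type, and we use the truncation and change of measure of those papers. The matrices $T_n$ and $H_n$ cannot be diagonalized explicitly. For them we start from the Fourier representation of Sen and Vir\'ag \cite{sv}, and from their observation that the large Fourier coefficients form separated clusters. We then approximate the trace in $L^2$ by a sum of independent terms. The law of each term is controlled by Ehrhard's inequality and the following bound on the spectral norm.

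\begin{theorem}\label{thm:norm}
Let $J(g)=\sum_{i=1}^dg_iJ_i$, where the $J_i$ are Hermitian matrices of rank at most two. Suppose $\|J(g)\|\le\min(|g|,4|g|_\infty)$ for all $g\in\mathbb R^d$. If $g$ is standard Gaussian, then
$$
\P(\|J(g)\|>t)\le\exp\big(-t^2/2+Ct^{4/5}\log(dt)\big)\qquad(t\ge t_0),
$$
where $C$ and $t_0$ are absolute constants.
\end{theorem}

In Section \ref{sec:proof} we deduce Theorems \ref{thm:gauss} and \ref{thm:main} from several lemmas. The lemmas on Gaussian inputs are proved in Section \ref{sec:gauss}, and those on general inputs in Section \ref{sec:general}. The appendix contains the proof of Theorem \ref{thm:norm}.

\section{Proofs of Theorem \ref{thm:gauss} and Theorem \ref{thm:main}}\label{sec:proof}

We write $|g|$ and $|g|_\infty$ for the Euclidean and maximum norms of a vector. For a matrix, $\|A\|$ is the spectral norm, $|A|=(A^*A)^{1/2}$ and $\|A\|_q=(\Tr|A|^q)^{1/q}$. The letter $Z$ denotes a standard normal variable. Constants $C,c>0$ do not depend on $n$, and all estimates are for large $n$. We use the following standard facts.

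\begin{result}[see \cite{ehr}, \cite{bog}, \cite{blm}]\label{res:gauss}
Let $g$ be a standard Gaussian vector in $\mathbb R^d$.
\begin{enumerate}
\item[(a)] (Ehrhard) If $h$ is convex, then $\varphi(z)=\inf\{t:\P(h(g)\le t)\ge\Phi(z)\}$ is convex. The variable $\varphi(Z)$ has the law of $h(g)$.
\item[(b)] If $h$ is $1$-Lipschitz with median $m$, then $\P(h(g)>m+z)\le1-\Phi(z)$ for $z\ge0$.
\item[(c)] If $G$ is a polynomial in $g$ of degree at most $p$, then $\var G\le\E|\nabla G|^2$ and $(\E G^4)^{1/2}\le3^p\E G^2$.
\item[(d)] (Harris) If $G_1,G_2\in L^2$ are respectively nondecreasing and nonincreasing in each $g_i$, then $\E G_1G_2\le\E G_1\E G_2$.
\end{enumerate}
\end{result}

\begin{result}[\cite{mc}]\label{res:mc}
For $q\ge2$, $\|A+A'\|_q^q+\|A-A'\|_q^q\ge2\|A\|_q^q+2\|A'\|_q^q$.
\end{result}

We now fix the notation. Let $N=n$ for $C_n,SC_n,RC_n$ and $N=2n$ for $T_n,H_n$. Put
$$
p=p_n,\quad \eps=N^{-1/2},\quad \rho=\sqrt{p/20},\quad A=\eps A_n,\quad F=\Tr A^p,\quad M=\Tr|A|^{2p}.
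$$
We replace $C_n$ by its transpose, which changes neither $F$ nor $M$. We index the inputs by $\mathbb Z_N$, with $x_{-j}=x_j$ for $SC_n$ and $T_n$. For $T_n$ and $H_n$ this adds one input that does not occur in the matrix. With $\omega=e^{2\pi\mathrm i/N}$, set
$$
\xi_k=\eps\sum_{j\in\mathbb Z_N}x_j\omega^{-jk},\qquad e_k=\eps(\omega^{jk})_{0\le j<n}\in\mathbb C^n .
$$
Let $V$ be the $n\times N$ matrix with columns $e_k$. Fourier inversion gives
$$
A=VDV^*,
$$
where $D_{k,k}=\xi_k$ for $C_n,SC_n,T_n$, while $D_{k,-k}=\xi_k$ for $RC_n,H_n$, and the other entries vanish. Since $VV^*=I$, the matrix $P=V^*V$ is an orthogonal projection. If $N=n$, then $P=I$. If $N=2n$, then $P_{kl}$ depends only on $k-l$, equals $1/2$ for $k=l$, and vanishes for other even $k-l$. For odd $k-l$,
\begin{equation}\label{eq:P}
|P_{kl}|=\frac1{N|\sin(\pi(k-l)/N)|}\le\frac1{1+|k-l|},
\end{equation}
where $|k-l|$ is the cyclic distance.

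The \emph{reference input} consists of independent centered normal variables. They have variance $1$, except that for $SC_n$ and $T_n$ the variables $x_0$ and (for even $N$) $x_{N/2}$ have variance $2$. For this input the $\xi_k$ with $k\in\Lambda=\{0,\dots,\lfloor N/2\rfloor\}$ are independent, and $\xi_{-k}=\overline{\xi_k}$. For $0<k<N/2$, $\xi_k$ is standard real normal for $SC_n,T_n$ and standard complex normal otherwise. For $k\in\{0,N/2\}$ it is real, with variance $2$ for $SC_n,T_n$ and $1$ otherwise. In every case $\P(|\xi_k|>t)\le2e^{-t^2/4}$.

Let $g$ be the vector of standardized real coordinates of $(\xi_k)_{k\in\Lambda}$. It is an orthogonal transform of the standardized inputs. Hence $|\nabla_gF|^2\le2|\nabla F|^2$, where $\nabla$ is the gradient in the independent inputs.

For $S\subset\Lambda$ write $\pm S=S\cup(-S)$, and obtain $D_S$ from $D$ by keeping only the $\xi_k$ with $k\in\pm S$. Define
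$$
A_S=VD_SV^*,\quad F_S=\Tr A_S^p,\quad M_S=\Tr|A_S|^{2p},\quad K_S=\max_{|g|=1}\|A_S\| .
$$
The ordered singular values of $A_S$ are at most those of $D_S$, which are the $|\xi_k|$, $k\in\pm S$. Also $\|A_{\{k\}}\|=(n/N)|\xi_k|$, because $e_k\perp e_{-k}$ when $k\ne-k$. Thus, for nonempty $S$,
\begin{equation}\label{eq:basic}
\operatorname{rank}A_S\le2|S|,\qquad\|A_S\|\le\sqrt2\,|g|_\infty,\qquad K_S\ge2^{-3/2}.
\end{equation}

In Lemmas \ref{lem:blocks}--\ref{lem:tv} we assume that $\{p_n\}$ is admissible and that
\begin{equation}\label{eq:range}
p\to\infty,\qquad p=O(\log n).
\end{equation}
Lemmas \ref{lem:blocks}--\ref{lem:ref} concern the reference input. Let $\ell=1$ if $N=n$ and $\ell=p^{60}$ if $N=2n$. The first lemma reduces $F$ to a sum of independent terms.

\begin{lemma}\label{lem:blocks}
There is a nonrandom partition of $\Lambda$ into intervals $B$, called blocks, such that
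$$
\E\Big|\nabla_g\Big(F-\sum_BF_B\Big)\Big|^2+\E\Big|M-\sum_BM_B\Big|\le\frac Cp\,\E M .
$$
Every block has at most $\ell$ points, and all but $O(1+ne^{-p})$ have exactly $\ell$.
\end{lemma}

Let $v_B=\E F_B^2$, and let $\Q_B$ be the probability measure with density $F_B^2/v_B$.

\begin{lemma}\label{lem:one}
Uniformly over the blocks $B$:
\begin{enumerate}
\item[(i)] $v_B=(2pK_B^2/e)^pe^{o(\sqrt p)}$, $(\E|F_B|)^2=o(v_B)$ and $\E M_B\le(1+o(1))v_B$;
\item[(ii)] under $\Q_B$, $(\log(F_B^2/v_B)-p)/\sqrt p$ converges in distribution to $N(0,1)$;
\item[(iii)] $\Q_B(|\nabla_gF_B|^2\ge pF_B^2/64)\to1$.
\end{enumerate}
\end{lemma}

Call a block \emph{regular} if it has $\ell$ points and lies at distance at least $n^{1/20}$ from $\{0,N/2\}$.

\begin{lemma}\label{lem:K}
There is $K=K(n)\ge c$ such that $K_B=K+O(n^{-1/50})$ for regular blocks, and $K_B^2\le\frac52K^2$ for all blocks.
\end{lemma}

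Let $\mu$ and $\sigma^2$ be the mean and variance of $F$ for the reference input. Define the following functions of the inputs:
$$
f=(F-\mu)/\sigma,\qquad\gamma=|\nabla f|^2/p .
$$
Assuming the three lemmas above, we obtain the limit law for the reference input.

\begin{lemma}\label{lem:ref}
We have $\E M\le2\sigma^2$. If $\theta_n\to\theta\in[-\infty,\infty]$, then $f$ converges in distribution to $N(0,\Phi(-\theta))$. If $\theta<\infty$, then $\P(\gamma\ge\Phi(-\theta)/300)\to1$.
\end{lemma}

\begin{proof}
Let $v=\sum_Bv_B$. Lemmas \ref{lem:blocks} and \ref{lem:one}(i) give $\E M\le(1+o(1))v$ and $\var\sum_BF_B\sim v$. By Result \ref{res:gauss}(c), $\var(F-\sum_BF_B)=O(v/p)$. Hence $\sigma^2\sim v$, and it suffices to find the limit of $v^{-1/2}\sum_B(F_B-\E F_B)$.

\vspace{.1cm}
\noindent{\bf Case I ($\theta=\infty$):} By \eqref{eq:range}, $(\log(np)-p)/\sqrt p\to-\infty$. So $\Q_B(F_B^2\le npv_B)\to0$ uniformly, and $\sum_BF_B\one\{F_B^2\le npv_B\}$ has variance $o(v)$. There are at most $n+1$ blocks, so the rest of the sum has $L^1$ norm at most $\sum_B(v_B/(np))^{1/2}=O(\sqrt{v/p})$. The limit is therefore $0$.

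\vspace{.1cm}
\noindent{\bf Case II ($\theta<\infty$):} Now $p\le1.01\log n$. There are $O(n^{1/20}+ne^{-p})$ irregular blocks and $(1+o(1))|\Lambda|/\ell$ regular ones. By Lemmas \ref{lem:one}(i) and \ref{lem:K}, the fraction of $v$ contributed by the irregular blocks is at most
$$
C\ell\,(n^{-19/20}+e^{-p})(5/2)^pe^{o(\sqrt p)} .
$$
This tends to zero, since $n^{-19/20}\le e^{-0.94p}$ and $\log(5/2)<0.92$. We may therefore sum over regular blocks only. For these, $\log(v/v_B)=\log n+o(\sqrt p)$. Since $(\log n-p)/\sqrt p\to-\theta$, Lemma \ref{lem:one}(ii) gives, uniformly,
$$
\Q_B(F_B^2\le v/p)\to\Phi(-\theta),\qquad\Q_B(F_B^2\le pv)\to\Phi(-\theta).
$$
Split $F_B$ according to whether $F_B^2$ lies in $[0,v/p]$, $(v/p,pv]$ or $(pv,\infty)$. The second parts have total variance $o(v)$. The third parts have total $L^1$ norm at most $\sum_Bv_B/\sqrt{pv}\le\sqrt{v/p}$. The first parts are independent and bounded by $\sqrt{v/p}$. As $(\E|F_B|)^2=o(v_B)$, their total variance is $(\Phi(-\theta)+o(1))v$. Lindeberg's theorem gives the limit.

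Finally, let $Y=\sum_BF_B^2\one\{F_B^2\le v/p,\ |\nabla_gF_B|^2\ge pF_B^2/64\}$. By Lemma \ref{lem:one}(iii), $\E Y=(\Phi(-\theta)+o(1))v$, and $\var Y\le v^2/p$. The vectors $\nabla_gF_B$ are orthogonal, so their sum over all blocks has squared length at least $pY/64$. Lemma \ref{lem:blocks} and $|\nabla_gF|^2\le2|\nabla F|^2$ now give the bound on $\gamma$.
\end{proof}

The next two lemmas pass to general inputs. We write $\E_0$ for the reference input and $\E_1,\P_1$ for i.i.d.\ copies of $X$.

\begin{lemma}\label{lem:compare}
If \eqref{eq:mom} holds, then $\E_1f\to0$ and $\E_1f^2\to1$. Moreover $\E_1\psi(f,\gamma)-\E_0\psi(f,\gamma)\to0$ for every bounded smooth $\psi$ with bounded derivatives.
\end{lemma}

\begin{lemma}\label{lem:tv}
Assume \eqref{eq:mom} and Doeblin's condition. Suppose that $f$ converges in distribution under $\P_1$ and that $\P_1(\gamma\ge c_0)\to1$ for some $c_0>0$. Then $f$ converges in total variation under $\P_1$.
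\end{lemma}

The last lemma treats the powers that are too large for \eqref{eq:range}.

\begin{lemma}\label{lem:large}
Suppose the inputs are i.i.d.\ and satisfy \eqref{eq:mom}. There is $b>1$, depending on the law of $X$, such that $W_n\to0$ in probability whenever $p\ge b\log n$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Passing to subsequences, we may assume that either $p\ge b\log n$ for all $n$, or \eqref{eq:range} holds. In the first case $\theta=\infty$ and Lemma \ref{lem:large} applies. In the second, Lemmas \ref{lem:ref} and \ref{lem:compare} show that $f$ converges in distribution to $N(0,\Phi(-\theta))$ under $\P_1$. If $\theta<\infty$, they also give $\P_1(\gamma\ge\Phi(-\theta)/600)\to1$. Under Doeblin's condition, Lemma \ref{lem:tv} then gives convergence in total variation. Both conclusions pass to $W_n=(f-\E_1f)/\sqrt{\var_1f}$, since $\E_1f\to0$ and $\var_1f\to1$.
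\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gauss}]
The normal law satisfies \eqref{eq:mom} and Doeblin's condition. Suppose $\theta_n\to-\infty$. Every subsequence has a further subsequence on which $p_n$ is constant or tends to infinity. Result \ref{res:old} applies in the first case and Theorem \ref{thm:main} in the second. If $\theta_n\not\to-\infty$, then $\theta_n\to\theta>-\infty$ along a subsequence. There $p_n\to\infty$, and the limit law has variance $\Phi(-\theta)<1$.
\end{proof}

\section{Proofs of Lemmas \ref{lem:blocks}, \ref{lem:one} and \ref{lem:K}}\label{sec:gauss}

In this section the input is the reference input, and $\nabla$ stands for $\nabla_g$. For disjoint $S$ and $S'$, the pairs $(A_S,A_{S'})$ and $(A_S,-A_{S'})$ have the same law. Result \ref{res:mc} and $\E M_{\{k\}}\ge4^{-p}p!$ therefore give
\begin{equation}\label{eq:super}
\E M_{S\cup S'}\ge\E M_S+\E M_{S'},\qquad\E M_S\ge|S|(p/11)^p .
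\end{equation}

\subsection{Proof of Lemma \ref{lem:blocks}}
If $N=n$, then $P=I$, and the partition into single points has no error. So let $N=2n$. Then $D$ is Hermitian. Write $\Pi_S$ for the coordinate projection onto $\pm S$, and put $U_S=M_S+|S|\rho^{2p}$. By \eqref{eq:basic} and \eqref{eq:super},
\begin{equation}\label{eq:U}
\E U_S\le2\E M_S,\qquad\Tr|A_S|^{2p-i}\le2\rho^{-i}U_S\quad(0\le i<2p).
\end{equation}
Since $\|D\|_2\le\sqrt2|g|$, we also have
\begin{equation}\label{eq:gradS}
|\nabla F_S|^2\le2p^2\Tr|A_S|^{2p-2}\le CpU_S .
\end{equation}

For a family of disjoint sets $\Delta\subset\Lambda$, put $P'=\sum_\Delta\Pi_\Delta P\Pi_\Delta$. Then $0\le P'\le I$, $F_S=\Tr(D_SP)^p$ and $\sum_\Delta F_{S\cap\Delta}=\Tr(D_SP')^p$. Let
\begin{equation}\label{eq:tele}
Y_q=P(D_SP)^q-P'(D_SP')^q=\sum_{r+s=q}(PD_S)^r(P-P')(D_SP')^s .
\end{equation}
Then
\begin{equation}\label{eq:Y}
\Big|\nabla F_S-\sum_\Delta\nabla F_{S\cap\Delta}\Big|\le\sqrt2\,p\|Y_{p-1}\|_2,\qquad M_S-\sum_\Delta M_{S\cap\Delta}=\Tr(D_SY_{2p-1}).
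\end{equation}

\vspace{.1cm}
\noindent{\bf Step 1 (long intervals):} Cut $\Lambda$ into consecutive intervals $\Omega$ of $N'=\lceil e^{c_1p}\rceil$ points, the last possibly shorter. Take these as the sets $\Delta$, and take $S=\Lambda$. If there is only one interval, then $P'=P$. Otherwise, summing the squares in \eqref{eq:P} gives
$$
\|P-P'\|_4^4\le\|P-P'\|_2^2\le CN(\log N')/N' .
$$
By H\"older's inequality for Schatten norms,
$$
\|Y_{p-1}\|_2\le p\|P-P'\|_4\|D\|_{4(p-1)}^{p-1},\qquad|\Tr(DY_{2p-1})|\le2p\|P-P'\|_2\|D\|_{4p}^{2p}.
$$
As $\E\Tr|D|^q\le N(Cq)^{q/2}$, we obtain
$$
\E\Big|\nabla F-\sum_\Omega\nabla F_\Omega\Big|^2+\E\Big|M-\sum_\Omega M_\Omega\Big|\le N(Cp)^p\Big(\frac{\log N'}{N'}\Big)^{1/2}.
$$
By \eqref{eq:super}, this is at most $\E M/p$ if the constant $c_1\ge1$ is large.

Also $\sum_\Omega\E M_\Omega\le\E M$, and gradients belonging to different $\Omega$ are orthogonal. It thus suffices to cut each $\Omega$ into blocks of at most $\ell$ points, all but two having exactly $\ell$, so that
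\begin{equation}\label{eq:goal}
\mathcal E:=\Big|\nabla F_\Omega-\sum_{B\subset\Omega}\nabla F_B\Big|^2+\Big|M_\Omega-\sum_{B\subset\Omega}M_B\Big|\quad\text{satisfies}\quad\E\mathcal E\le\frac Cp\E M_\Omega .
\end{equation}
We fix $\Omega$ and replace $P$ by $\Pi_\Omega P\Pi_\Omega$. Formulas \eqref{eq:tele} and \eqref{eq:Y} remain valid for $S\subset\Omega$.

\vspace{.1cm}
\noindent{\bf Step 2 (clusters):} Let $\tau=p^{1/4}$, $w=p^{58}$ and $L=\{k\in\Omega:|\xi_k|>\tau\}$. Let $\mathcal G$ be the event that $\max_{k\in\Omega}|\xi_k|\le c_2\sqrt p$ and that every interval of $w$ points contains at most $p$ points of $L$. Then
$$
\P(\mathcal G^c)\le2N'e^{-c_2^2p/4}+N'\big(2we^{-\sqrt p/4}\big)^p .
$$
For every partition, $\mathcal E\le Cp^2\sum_{k\in\Omega}(1+|\xi_k|^{2p})$, which has $L^2$ norm at most $|\Omega|(Cp)^p$. So for a large constant $c_2$, the Cauchy--Schwarz inequality and \eqref{eq:super} give
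\begin{equation}\label{eq:bad}
\E[\mathcal E;\mathcal G^c]\le\E M_\Omega/p .
\end{equation}

For the rest of this step fix a realization in $\mathcal G$. For $0\le i\le8$ put
$$
L_i=\{k\in\Omega:\dist(k,L)<p^{7i}\},\qquad\Pi_i=\Pi_{L_i}.
$$
Call the maximal intervals of $L_8$ \emph{clusters}, and from now on take them as the sets $\Delta$. Any $2p^{56}$ consecutive points of a cluster include a point of $L$. So a cluster has fewer than $2p^{56}(p+1)\le w$ points. We shall prove that, for every $S\subset\Omega$,
\begin{equation}\label{eq:cluster}
\Big|\nabla F_S-\sum_\Delta\nabla F_{S\cap\Delta}\Big|^2+\Big|M_S-\sum_\Delta M_{S\cap\Delta}\Big|\le\frac CpU_S .
\end{equation}
The clusters are held fixed when differentiating.

We first claim that, for $0\le i\le7$ and $Q\in\{P,P'\}$,
\begin{equation}\label{eq:schur}
\|(I-\Pi_{i+1})Q\Pi_i\|\le Cp^{-2},\qquad\|(P-P')\Pi_i\|\le Cp^{-2}.
\end{equation}
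In both matrices the $(k,l)$ entry has modulus at most $1/(1+|k-l|)$. It vanishes unless $k\in\pm\Omega$, $l\in\pm L_i$ and $|k-l|\ge p^{7(i+1)}/2$. The absolute column sums are therefore at most $C\log N'\le Cp$. Each arc of length $p^{7(i+1)}$ contains at most $Cp^{7i+1}$ points of $\pm L_i$. Summing over such arcs shows that the absolute row sums are at most $Cp^{-6}\log N'\le Cp^{-5}$. Schur's test gives \eqref{eq:schur}.

Write $D_S=D^{\rm b}+D^{\rm s}$, where $D^{\rm b}=\Pi_0D_S$. Then $\|D^{\rm s}\|\le\tau$, and $D^{\rm s}$ commutes with every $\Pi_i$. By induction from \eqref{eq:schur}, $\|(I-\Pi_i)(D^{\rm s}Q)^i\Pi_0\|\le Cp^{-2}\tau^i$. Hence $\|(P-P')(D^{\rm s}Q)^i\Pi_0\|\le Cp^{-2}\tau^i$ for $i\le7$. Now
$$
(D_SQ)^8=(D^{\rm s}Q)^8+\sum_{i=0}^7(D^{\rm s}Q)^iD^{\rm b}Q(D_SQ)^{7-i},
$$
while $\|D_S\|\le C\rho$ and $\tau^8\le Cp^{-2}\rho^8$. It follows that
\begin{equation}\label{eq:eight}
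\|(QD_S)^8(P-P')\|=\|(P-P')(D_SQ)^8\|\le Cp^{-2}\rho^8 .
\end{equation}

Let $\widehat A_Q=Q^{1/2}D_SQ^{1/2}$. The nonzero eigenvalues of $\widehat A_P$ are those of $A_S$. The nonzero eigenvalues of $\widehat A_{P'}$ are those of all the $A_{S\cap\Delta}$ together.

Consider a term of \eqref{eq:tele} with $q\in\{p-1,2p-1\}$. At least one of $r,s$ is at least $8$, so we can bound $P-P'$ together with eight adjacent pairs of factors by \eqref{eq:eight}. For the remaining powers we use $(D_SQ)^j=D_SQ^{1/2}\widehat A_Q^{\,j-1}Q^{1/2}$, $j\ge1$, and its adjoint. For some $i\in\{8,9,10\}$, the term becomes a product of $q-i$ factors $\widehat A_P$ or $\widehat A_{P'}$, and of other factors whose spectral norms have product at most $Cp^{-2}\rho^i$. Put $U_S'=\sum_\Delta U_{S\cap\Delta}$. H\"older's inequality and \eqref{eq:U}, summed over the $q+1$ terms, give
$$
\|Y_{p-1}\|_2\le\frac C{p\rho}(U_S+U_S')^{1/2},\qquad|\Tr(D_SY_{2p-1})|\le\frac Cp(U_S+U_S').
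$$
The second bound and \eqref{eq:Y} imply $U_S'\le U_S+C(U_S+U_S')/p$, so $U_S'\le2U_S$. Now \eqref{eq:cluster} follows from \eqref{eq:Y}.

\vspace{.1cm}
\noindent{\bf Step 3 (choice of the blocks):} Cut $\Omega$ into consecutive intervals $I_1,I_2,\dots$ of $w$ points, the last possibly shorter. Put $\widetilde I_m=I_m\cup I_{m+1}$. Applying \eqref{eq:super} to even and odd $m$ separately gives $\sum_m\E M_{\widetilde I_m}\le2\E M_\Omega$. So there is a residue class $\mathcal R$ modulo $p^2$ with
\begin{equation}\label{eq:cheap}
\sum_{m\in\mathcal R}\E M_{\widetilde I_m}\le2p^{-2}\E M_\Omega .
\end{equation}
We form the blocks by cutting between $I_m$ and $I_{m+1}$ for $m\in\mathcal R$. They are nonrandom. All have $p^2w=\ell$ points, except that the first and last may be shorter.

On $\mathcal G$, a cluster that crosses the cut at $m$ lies in $\widetilde I_m$. Hence, for each cluster $\Delta$,
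$$
F_\Delta=\sum_BF_{B\cap\Delta}+\sum_{m\in\mathcal R}\big(F_{\widetilde I_m\cap\Delta}-F_{I_m\cap\Delta}-F_{I_{m+1}\cap\Delta}\big),
$$
and the same identity holds for $M$. Sum over $\Delta$, and apply \eqref{eq:cluster} to the sets of the five families $\{\Omega\}$, $\{B\}$, $\{\widetilde I_m\}$, $\{I_m\}$ and $\{I_{m+1}\}$, where $m\in\mathcal R$. Within each family the sets are disjoint, so the corresponding gradients and error vectors are orthogonal. Using \eqref{eq:gradS}, we find that on $\mathcal G$
$$
\mathcal E\le\frac Cp\Big(U_\Omega+\sum_BU_B\Big)+Cp\sum_{m\in\mathcal R}\big(U_{\widetilde I_m}+U_{I_m}+U_{I_{m+1}}\big).
$$
By \eqref{eq:super}, \eqref{eq:U} and \eqref{eq:cheap}, the right side has expectation at most $C\E M_\Omega/p$. Together with \eqref{eq:bad}, this proves \eqref{eq:goal}. \qed

\subsection{Proof of Lemma \ref{lem:one}}
Here $g$ denotes only the at most $2\ell$ coordinates on which $A_B$ depends. There are three cases.
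\begin{enumerate}
\item[(A)] $A_B$ is Hermitian and $p$ is even. Put $J=A_B/K_B$ and $h=\|J\|_p$.
\item[(B)] $A_B$ is Hermitian and $p$ is odd. Put $J=A_B/K_B$ and $h=\|J_+\|_p$, where $J_+$ is the positive part of $J$.
\item[(C)] The matrix is circulant and $B=\{k\}$ with $0<k<n/2$. Put $J=\left(\begin{smallmatrix}g_1&g_2\\g_2&-g_1\end{smallmatrix}\right)$ and $h=\|J\|=|g|$.
\end{enumerate}
In each case $h$ is convex in $g$. In case (B) this follows from $h=\sup\{\Tr JY:Y\ge0,\ \|Y\|_{p/(p-1)}\le1\}$. By \eqref{eq:basic}, Theorem \ref{thm:norm} applies to $J$. Since $\max_{|g|=1}\|J\|=1$, there is a unit vector $a$ for which $\langle a,Ja\rangle$ is standard normal. Moreover
\begin{equation}\label{eq:sandwich}
\langle a,Ja\rangle\le h\le(2\ell)^{1/p}\|J\| .
\end{equation}

\vspace{.1cm}
\noindent{\bf The law of $h$:} Represent $h$ in law as $\varphi(Z)$, with $\varphi\ge0$ convex, by Result \ref{res:gauss}(a). See \cite{val} for the use of this rearrangement in concentration problems. By \eqref{eq:sandwich}, Result \ref{res:gauss}(b) and $\|J\|\le4|g|_\infty$,
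\begin{equation}\label{eq:crude}
z\le\varphi(z)\le(2\ell)^{1/p}\big(z_++C\sqrt{\log p}\big)\qquad(z\in\mathbb R).
\end{equation}
Put $\eta=p^{-1/20}$. For $\sqrt p/2\le z\le3\sqrt p$, Theorem \ref{thm:norm} gives
$$
\P(\|J\|>z+\eta/2)\le\exp\big(-z^2/2-p^{9/20}/4+Cp^{2/5}\log p\big)\le1-\Phi(z).
$$
As $(2\ell)^{1/p}=1+O(p^{-1}\log p)$, we get $0\le\varphi(z)-z\le\eta$ in this range. By convexity, $|\varphi'-1|\le2\eta/\sqrt p$ almost everywhere on $\mathcal I=[\sqrt p,2\sqrt p]$. Hence the function $\zeta(z)=2p\log(\varphi(z)/z)$ satisfies, on $\mathcal I$,
\begin{equation}\label{eq:zeta}
0\le\zeta\le2\eta\sqrt p,\qquad|\zeta'|=\frac{2p\,|z\varphi'-\varphi|}{z\varphi}\le10\eta .
\end{equation}

Let $z_0=\sqrt{2p}$. At $z=z_0+t>0$, the quantity $(2p/e)^{-p}z^{2p}e^{-z^2/2}$ is at most $e^{-t^2/2}$, and it tends to $e^{-t^2}$ for fixed $t$. So \eqref{eq:zeta} and dominated convergence show that
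$$
(2p/e)^{-p}e^{-\zeta(z_0)}\,\varphi(z_0+t)^{2p}e^{-(z_0+t)^2/2}\,\one_{\mathcal I}(z_0+t)\longrightarrow e^{-t^2}\quad\text{in }L^1(dt).
$$
The integral of $\varphi(z)^{2p}e^{-z^2/2}$ outside $\mathcal I$ is at most $e^{-cp}(2p/e)^p$. This follows from \eqref{eq:crude} and Laplace's method with $z=s\sqrt p$, because $s^2e^{-s^2/2}$ has its unique maximum on $[0,\infty)$ at $\sqrt2\in(1,2)$. In the same way \eqref{eq:crude} gives $\E h^p\le(p/e)^{p/2}e^{o(p)}$. Therefore
\begin{equation}\label{eq:hmom}
\E h^{2p}=(2p/e)^pe^{o(\sqrt p)},\qquad(\E h^p)^2\le2^{-p+o(p)}\E h^{2p}.
\end{equation}
Furthermore, under the measure with density $\varphi(Z)^{2p}/\E h^{2p}$, the variable $Z-z_0$ converges to $N(0,1/2)$. With probability tending to one under this measure, $\varphi(Z)\ge\sqrt p$ and
$$
\log\frac{\varphi(Z)^{2p}}{\E h^{2p}}=p+2p\log\frac Z{z_0}+o(\sqrt p)=p+\sqrt{2p}\,(Z-z_0)+o(\sqrt p).
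$$
This proves (ii) with $h^p$ in place of $F_B$. All the estimates are uniform in $B$.

\vspace{.1cm}
\noindent{\bf Proof of (i) and (ii):} In case (A), $F_B=K_B^ph^p$ and $M_B\le F_B^2$, so there is nothing more to prove.

In case (C), $F_B=2K_B^ph^p\cos(p\alpha)$ and $M_B=2K_B^{2p}h^{2p}$, where $\alpha$ is a uniform angle independent of $h$. Thus $v_B=\E M_B$. Under $\Q_B$ the variables $h$ and $\alpha$ are still independent, and the law of $\log\cos^2(p\alpha)$ does not depend on $p$. Both claims follow.

In case (B), $F_B=F_+-F_-$, where $F_\pm=K_B^ph(\pm g)^p$, and $M_B\le F_+^2+F_-^2$. Since $p$ is odd and admissible, $D$ is diagonal. So the coefficient of each $g_i$ in $A_B$ is positive semidefinite, $F_+$ is nondecreasing and $F_-$ is nonincreasing. Result \ref{res:gauss}(d) and \eqref{eq:hmom} give $\E F_+F_-=o(\E F_+^2)$. This proves (i). It also shows that $\Q_B$ is within $o(1)$ in total variation of $(\Q_++\Q_-)/2$, where $\Q_\pm$ has density $F_\pm^2/\E F_\pm^2$. Finally, it shows that $F_\mp/F_\pm\to0$ in mean under $\Q_\pm$. This proves (ii).

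\vspace{.1cm}
\noindent{\bf Proof of (iii):} By Result \ref{res:gauss}(c), $\Q_B(E)\le3^p\P(E)^{1/2}$ for every event $E$. Write $g=g'+g''$, where $g'$ keeps the coordinates of modulus greater than $p^{1/4}$. In case (C) take $g'=g$ instead. As there are at most $2p^{60}$ coordinates, $\E e^{|g'|^2/4}\le2$. Hence
$$
\Q_B(|g'|>4\sqrt p)\le\sqrt2\,(3/e^2)^p\to0 .
$$
By homogeneity, $pF_B=\langle\nabla F_B,g'\rangle+\langle\nabla F_B,g''\rangle$. In case (C) the last term vanishes. In cases (A) and (B) we have seen that, with $\Q_B$-probability tending to one, $\|A_B\|_p\ge K_B\sqrt p$ and $\Tr|A_B|^p\le2|F_B|$. On this event \eqref{eq:basic} gives
$$
|\langle\nabla F_B,g''\rangle|\le\sqrt2\,p^{5/4}\Tr|A_B|^{p-1}\le\sqrt2\,p^{5/4}(2\ell)^{1/p}\|A_B\|_p^{p-1}\le Cp^{3/4}|F_B| .
$$
Thus $p|F_B|/2\le4\sqrt p\,|\nabla F_B|$ with $\Q_B$-probability tending to one. \qed

\subsection{Proof of Lemma \ref{lem:K}}
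\noindent{\bf The three circulant matrices:} For $0<k<n/2$, $K_{\{k\}}^2$ equals $1$ for $SC_n$ and $1/2$ for $C_n,RC_n$. For $k\in\{0,n/2\}$ it is twice as large.

\vspace{.1cm}
\noindent{\bf Toeplitz and Hankel matrices:} Let $B$ be regular, and let $P_B$ be the principal submatrix of $P$ indexed by $\pm B$. Then $\|A_B\|=\|P_B^{1/2}D_BP_B^{1/2}\|$. Setting the entries between $B$ and $-B$ to zero gives a positive semidefinite matrix $P_*$, which is the same for all regular blocks. By \eqref{eq:P},
$$
\|P_B^{1/2}-P_*^{1/2}\|\le\|P_B-P_*\|^{1/2}\le(\ell n^{-1/20})^{1/2}=O(n^{-1/50}).
$$
The first claim follows with $K=\max_{|g|=1}\|P_*^{1/2}D_BP_*^{1/2}\|$.

For every block, $A_B$ is real symmetric. Taking maxima over real unit vectors $a$, we have
$$
K_B^2=\max_a\var\langle a,A_Ba\rangle=\beta\max_a\sum_{l\in\pm B}|\langle e_l,a\rangle|^4,
$$
where $\beta=2$ for $T_n$ and $\beta=1$ for $H_n$. Let $k$ be an interior point of a regular block and take $a=e_k+e_{-k}$. The six terms with $\pm l\in\{k-1,k,k+1\}$ give, by \eqref{eq:P},
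$$
K^2/\beta\ge\tfrac18+4\pi^{-4}-o(1)>0.166 .
$$
On the other hand, the vectors $\sqrt2e_l$ with $l$ even form an orthonormal basis, and so do those with $l$ odd. So for every unit vector $a$,
$$
\sum_{l\in\mathbb Z_N}|\langle e_l,a\rangle|^4\le\frac12\max_{l\text{ even},\,l'\text{ odd}}\big(|\langle e_l,a\rangle|^2+|\langle e_{l'},a\rangle|^2\big)\le\frac12\Big(\frac12+\max_{l\ne l'}|P_{ll'}|\Big).
$$
The right side tends to $\frac14+\frac1{2\pi}<0.41$. Since $0.41/0.166<5/2$, the lemma follows. \qed

\section{Proofs of Lemmas \ref{lem:compare}, \ref{lem:tv} and \ref{lem:large}}\label{sec:general}

\subsection{Proof of Lemma \ref{lem:compare}}
We use Lindeberg's replacement method (see \cite{ch2}) along a continuous path of laws. High moments are controlled by a differential inequality, as in \cite{bvh}.

\vspace{.1cm}
\noindent{\bf Step 1 (two controlling functions):} Let $m$ be the even number in $\{p-1,p\}$. Define the polynomials
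$$
u=\frac{M+N\rho^{2p}}{\sigma^2},\qquad y=\frac{\Tr|A|^m+N\rho^m}{\sigma\sqrt N}.
$$
If $\nu$ is the number of singular values of $A$ above $\rho$, then $\Tr|A|^m\le N\rho^p+\sqrt{\nu M}$. Hence
$$
y^2\le C(N\rho^{2p}+\nu M/N)/\sigma^2\le Cu .
$$
For the reference input, $\nu\le2\,\#\{k\in\Lambda:|\xi_k|>\rho\}$. By Hoeffding's inequality, $\nu\le Np^{-60}$ except with probability $\exp(-cNp^{-120})$. By \eqref{eq:super}, $N\rho^{2p}\le2(11/20)^p\E_0M$ and $(\E_0M^2)^{1/2}\le N(Cp)^p\le C^p\E_0M$. With Lemma \ref{lem:ref} and \eqref{eq:range}, this gives
\begin{equation}\label{eq:uy}
\E_0u\le C,\qquad\E_0y^2\le Cp^{-60}.
\end{equation}

Write $A=\sum_jx_jE_j$, a sum over at most $N$ independent inputs. We have $\|E_j\|\le2\eps$. The $E_j$ have disjoint supports and $\|E_j\|_2^2\le2$, so $\sum_j|\Tr(E_jY)|^2\le2\|Y\|_2^2$ for every matrix $Y$. We expand derivatives by the product rule and apply H\"older's inequality. We also use $\Tr|A|^{q-i}\le\rho^{-i}(\Tr|A|^q+N\rho^q)$ for $0\le i<q$. This gives, at every point,
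\begin{equation}\label{eq:der}
\begin{gathered}
|\partial_j^ru|\le C(p\eps)^ru,\quad|\partial_j^ry|\le C(p\eps)^ry,\quad|\partial_j^rf|\le Cp^r\eps^{r-1}y\qquad(1\le r\le3),\\
|\nabla\partial_j^rf|\le\frac{\sqrt2\,p}\sigma\|\partial_j^rA^{p-1}\|_2\le Cp^{(r+1)/2}\eps^r\sqrt u\qquad(0\le r\le3).
\end{gathered}
\end{equation}
In particular,
\begin{equation}\label{eq:der2}
\gamma\le Cu,\qquad\|\nabla^2f\|_2^2\le Cp^2u,\qquad|\partial_j^r\gamma|\le C(p\eps)^ru\quad(1\le r\le3).
\end{equation}

\vspace{.1cm}
\noindent{\bf Step 2 (changing one input):} Take $X$ and $Z$ independent of the input vector $x$. Put
$$
R=2+|X|+2|Z|,\qquad\kappa=(1+\eps R)^{2p},\qquad[G]_j=\sup_{|s|\le R}|G(x+s\delta_j)|,
$$
where $\delta_j$ is the $j$-th coordinate vector. For $q=O(p)$, \eqref{eq:mom} and \eqref{eq:range} give $(\E R^q)^{1/q}=n^{o(1)}$. By Minkowski's inequality, every fixed moment of $\kappa$ is therefore bounded, and so is every fixed moment of $R\kappa$.

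Adding $s$ to $x_j$ changes $(\Tr|A|^q+N\rho^q)^{1/q}$ by at most $2\eps|s|N^{1/q}$. Since $\rho\ge2$, this is at most $\eps|s|$ times its value at either point. Thus $u$ and $y$ change by a factor between $\kappa^{-1}$ and $\kappa$ when $|s|\le R$. By \eqref{eq:der},
\begin{equation}\label{eq:seg}
[f]_j\le|f|+CR\kappa py,\qquad[\partial_jf]_j\le|\partial_jf|+CR\kappa p^2\eps y .
\end{equation}

For $0\le t\le1$, let $\E_t$ refer to independent inputs, each having the law of $X$ with probability $t$ and its reference law otherwise. Write $x^{j\to s}$ for $x$ with $x_j$ replaced by $s$. For smooth $G$ of polynomial growth,
$$
\frac d{dt}\E_tG=\sum_j\E_t\big(G(x^{j\to X})-G(x^{j\to Z_j})\big),
$$
where $Z_j=Z$, except that $Z_j=\sqrt2Z$ for at most two indices. Expand around $x^{j\to0}$, to second order if $Z_j=Z$ and to order zero otherwise. The polynomial terms cancel, and the remainders do not depend on $x_j$. Since $|x_j|\le2$ with probability at least $1/2$, we may restrict to this event at the cost of a factor $2$. Hence
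\begin{equation}\label{eq:lind}
\Big|\frac d{dt}\E_tG\Big|\le C\,\E_tR^3\Big(\sum_j[\partial_j^3G]_j+\max_j[\partial_jG]_j\Big).
\end{equation}

\vspace{.1cm}
\noindent{\bf Step 3 (moments):} For $G=u$ and $G=y^2$, the right side of \eqref{eq:lind} is at most $Cp^3\eps\E_tG$. By Gronwall's inequality, \eqref{eq:uy} holds for $\E_t$, uniformly in $t$. For $G=f$ the right side is at most $Cp^3\E_ty$, so $\E_1f\to0$.

For $G=f^2$ we use $\partial_j^3f^2=2f\partial_j^3f+6\partial_jf\,\partial_j^2f$, \eqref{eq:seg} and $\eps\sum_j|\partial_jf|\le|\nabla f|\le C\sqrt{pu}$. We get
$$
\Big|\frac d{dt}\E_tf^2\Big|\le Cp^4\,\E_t\big[y(|f|+\sqrt u+y)\big]\le Cp^{-26}(1+\E_tf^2).
$$
Hence $\E_1f^2\to1$.

\vspace{.1cm}
\noindent{\bf Step 4 (distributions):} Put
$$
\Theta_j=\one\{u\le2p\}\,(|\partial_jf|+\eps)^2(y+\eps).
$$
If some $[\Theta_j]_j$ is nonzero, then $u\le2p\kappa$. By \eqref{eq:seg}, $\sum_j([\partial_jf]_j+\eps)^2\le C(R\kappa)^2p^4(u+1)$. Consequently
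\begin{equation}\label{eq:theta}
\E_tR^3\sum_j[\Theta_j]_j\le Cp^5\,\E_t(y+\eps)\le Cp^{-25}.
\end{equation}
Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Let $G=\psi(f,\gamma)\chi(u/p)$. Where $u\le2p$, the first, second and third derivatives in $x_j$ of $f$, $\gamma$ and $u/p$ are bounded, respectively, by
$$
Cp^2(|\partial_jf|+\eps),\qquad Cp^3\eps(y+\eps),\qquad Cp^4\eps^2(y+\eps).
$$
As $|\partial_jf|\le Cpy$, the chain rule gives $|\partial_j^3G|\le Cp^7\Theta_j$ and $|\partial_jG|\le Cp^3(y+\eps)$. By \eqref{eq:lind} and \eqref{eq:theta}, $\E_1G-\E_0G\to0$. The factor $\chi(u/p)$ can be removed, because $u>p$ has probability $O(1/p)$ under both laws. \qed

\subsection{Proof of Lemma \ref{lem:tv}}
We split off a uniform component of each input and integrate by parts in it. This device is used for stochastic polynomials in \cite{np} and \cite{bc}. Here the bounds must be uniform in the degree. All expectations are under $\P_1$.

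By Doeblin's condition there are a bounded interval $I$ and a construction of i.i.d.\ pairs $(x_j,\iota_j)$ with the following properties. The variable $\iota_j$ is Bernoulli with positive mean, and $x_j$ is uniform on $I$ given $\iota_j=1$. Fix a nonzero smooth function $0\le a\le1$ supported in the interior of $I$. Put
$$
a_j=\iota_ja(x_j),\qquad\bar a=\E a_j>0,\qquad\Gamma=\frac1p\sum_ja_j(\partial_jf)^2 .
$$

\vspace{.1cm}
\noindent{\bf Step 1 (a lower bound for $\Gamma$):} Let $b_j=\chi(u/p)(\partial_jf)^2/p$ and $S=\sum_j(a_j-\bar a)b_j$. On $\{u\le p\}$ we have $\Gamma=\bar a\gamma+S$. By \eqref{eq:der}, \eqref{eq:der2} and $y\le C\sqrt u$, at every point
$$
\sum_jb_j\le Cp,\qquad\sum_j|\partial_kb_j|\le Cp^2\eps,\qquad p|\partial_kb_k|+b_k^2+p^2\eps b_k\le Cp^2\Theta_k .
$$
Put $b_j^{(k)}=b_j(x^{k\to0})$ and $S^{(k)}=\sum_{j\ne k}(a_j-\bar a)b_j^{(k)}$. By independence, $\E(a_k-\bar a)b_k^{(k)}S^{(k)}=0$. Also $|S|\le Cp$ and $|S-S^{(k)}|\le b_k^{(k)}+Cp^2\eps|x_k|$. Therefore
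\begin{align*}
\E S^2&=\sum_k\E(a_k-\bar a)\big(b_kS-b_k^{(k)}S^{(k)}\big)\\
&\le C\sum_k\E\Big(p|b_k-b_k^{(k)}|+(b_k^{(k)})^2+p^2\eps|x_k|b_k^{(k)}\Big)\\
&\le Cp^2\sum_k\E\Big((1+|X|)\sup_{|s|\le|X|}\Theta_k(x^{k\to s})\Big).
\end{align*}
As in the derivation of \eqref{eq:lind}, the last sum is at most twice the left side of \eqref{eq:theta}. Thus $S\to0$ in $L^2$, and $\P_1(\Gamma\ge c')\to1$ with $c'=\bar ac_0/2$.

\vspace{.1cm}
\noindent{\bf Step 2 (integration by parts):} Condition on all the $\iota_j$ and on the $x_j$ with $\iota_j=0$. The other inputs are then uniform on a cube, and we differentiate only in these. Let $w$ be the vector field with components $w_j=a_j\partial_jf$. Then $\langle w,\nabla f\rangle=p\Gamma$ and $|w|^2\le p\Gamma$. Each $w_j$ vanishes near the two faces normal to $\delta_j$. Two integrations by parts and \eqref{eq:der2} give
$$
\E(\operatorname{div}w)^2=\E\sum_{j,k}\partial_kw_j\,\partial_jw_k\le C\,\E\big(|\nabla f|^2+\|\nabla^2f\|_2^2\big)\le Cp^2 .
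$$
From \eqref{eq:der2} we also have $|\nabla\Gamma|\le C\sqrt p\,u$.

Put $\eta(s)=1-\chi(2s/c')$ and $\eta_1(s)=\eta(s)/s$, with $\eta_1(0)=0$. For $\phi\in C_c^\infty(\mathbb R)$, the divergence of $\phi(f)\eta_1(\Gamma)w$ has mean zero. Hence
$$
\E\,\phi'(f)\eta(\Gamma)=-\frac1p\,\E\,\phi(f)\big(\eta_1(\Gamma)\operatorname{div}w+\eta_1'(\Gamma)\langle\nabla\Gamma,w\rangle\big).
$$
The functions $\eta_1(s)$ and $\sqrt s\,\eta_1'(s)$ are bounded, and $\E u\le C$. So the right side is at most $C\sup|\phi|$ in modulus.

It follows that the measure $E\mapsto\E[\eta(\Gamma);f\in E]$ has a density $q_n$ of variation at most $C$. In particular $\int|q_n(s+t)-q_n(s)|\,ds\le C|t|$. By Step 1, this measure is within $o(1)$ of the law of $f$ in total variation. So these measures are tight and have the same weak limit as the laws of $f$. By the Kolmogorov--Riesz criterion, $\{q_n\}$ is relatively compact in $L^1$. Hence it converges in $L^1$, which proves the lemma. \qed

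\subsection{Proof of Lemma \ref{lem:large}}
There is a constant $c_3$ such that, with $r=c_3\sqrt{\log n}$,
\begin{equation}\label{eq:norm}
\P(\|A\|\le r)\to1
\end{equation}
for centered i.i.d.\ inputs with variance at most $2$ and bounded fourth moment, even if their law depends on $n$. To see this, truncate the inputs at $n^{1/3}$. This changes them with probability $O(n^{-1/3})$ and changes their mean by $O(1/n)$. Bernstein's inequality and a union bound then give $\|A\|\le\max_k|\xi_k|\le r$ with probability tending to one. In particular, $\P(|F|\le nr^p)\to1$.

Let $h(s)=(\sgn s-\E\sgn X)/\E|X|$, so that $\E h(X)=0$ and $\E Xh(X)=1$. Put $m=4r\sqrt N/n$, and let $\widetilde\P$ have density $\prod_j(1+mh(x_j))$. This density has second moment at most $\exp(Nm^2\E h(X)^2)\le n^{c_4}$.

Under $\widetilde\P$ the inputs are i.i.d.\ with mean $m$. So $A$ is the sum of a matrix satisfying \eqref{eq:norm} and the matrix with all entries $m\eps$, whose only nonzero eigenvalue is $4r$. With $\widetilde\P$-probability tending to one, $A$ therefore has one real eigenvalue at least $3r$, and the others have modulus at most $r$. For the symmetric matrices this follows from Weyl's inequalities. For $C_n$ the two summands are diagonal in the same basis.

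If $b$ is large, then $F\ge(3r)^p-nr^p\ge(2r)^p$ on this event. By the Cauchy--Schwarz inequality, the event has $\P$-probability at least $n^{-c_4}/2$. Hence $\E F^2\ge n^{-c_4}(2r)^{2p}/2$. For large $b$ it follows that $F/(\E F^2)^{1/2}\to0$ in probability. This ratio is bounded in $L^2$, so it also tends to zero in $L^1$. Thus $\var F\sim\E F^2$ and $W_n\to0$ in probability. \qed

\subsection{Concluding remarks}\label{sec:remarks}
Theorem \ref{thm:main} fails if $o(q^2)$ is replaced by $O(q^2)$ in \eqref{eq:mom}. Let $X=\pm e^{2Z-4}$ with an independent symmetric sign, so that $\log\E|X|^q=2q^2-4q$. Take any of the four symmetric matrices and $p=2\lfloor(\log n)/4\rfloor$. Then
$$
\E F^2\ge\E\|A\|^{2p}\ge N^{-p}\E X^{2p}=e^{6p^2-O(p)} .
$$
By \eqref{eq:norm}, however, $|F|\le e^{O(p\log p)}$ with probability tending to one. As in the last proof, $W_n\to0$ in probability, although $\theta=-\infty$.

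The hypothesis $p_n\to\infty$ cannot be dropped for general inputs, since $\Tr C_n=nx_0$. Total variation convergence needs some smoothness of the input, since $W_n$ is discrete when $X$ is. We have not treated rates of convergence, odd powers of $RC_n$ and $H_n$, or other normalizations above the threshold. For the last question, the results of \cite{bbm} suggest stable limits.

\section{Appendix}

Here we prove Theorem \ref{thm:norm}. The idea is that a large norm is produced by a small set of coordinates, and that the other coordinates then act only as a second order perturbation.

\begin{proof}[Proof of Theorem \ref{thm:norm}]
Put $s=\lceil t^{4/5}\rceil$ and $\tau^2=8t^2s^{-3/2}\le8t^{4/5}$. For large $t_0$ we have $s\ge16$ and $t\ge8\tau$. For $S\subset\{1,\dots,d\}$, let $g_S$ keep only the coordinates in $S$. Let $\Pi_S$ now denote the orthogonal projection onto the span of the ranges of the $J_i$, $i\in S$. We claim that if $\|J(g)\|>t$, then some $S$ with $|S|\le2s$ satisfies
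\begin{equation}\label{eq:alt}
|g_S|\ge t\qquad\text{or}\qquad\|\Pi_SJ(g)\Pi_S\|\ge t-32\tau^2/t .
\end{equation}

Suppose the first alternative fails for all such $S$. Then $S_1=\{i:|g_i|>t/\sqrt s\}$ has fewer than $s$ elements. Since $t<\|J(g)\|\le|g_{S_1}|+4t/\sqrt s$, we have
$$
|g_{S_1}|^2\ge t^2-8t^2/\sqrt s=t^2-s\tau^2 .
$$
So fewer than $s$ coordinates outside $S_1$ exceed $\tau$ in modulus. Let $S$ consist of these and $S_1$. Then $J(g_S)=\Pi_SJ(g_S)\Pi_S$ and $\|J(g)-J(g_S)\|\le4\tau$.

Decompose $J(g)$ into four blocks using $\Pi_S$ and $I-\Pi_S$. The first block has norm $m=\|\Pi_SJ(g)\Pi_S\|$, and the other three have norm at most $4\tau$. Hence $\|J(g)\|$ is at most the largest eigenvalue $\lambda$ of $\left(\begin{smallmatrix}m&4\tau\\4\tau&4\tau\end{smallmatrix}\right)$. We have $(\lambda-m)(\lambda-4\tau)=16\tau^2$ and $\lambda>t\ge8\tau$. So $m\ge t-32\tau^2/t$, which proves the claim.

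Now fix a nonrandom $S$ with $|S|\le2s$. The unit spheres of $\mathbb R^S$ and of the range of $\Pi_S$ lie in spaces of real dimension at most $8s$. Each has a $t^{-2}$-net with at most $(3t^2)^{8s}$ points. If $|g_S|\ge t$, then $\langle g_S,a\rangle\ge t-1/t$ for some point $a$ of the first net. If the second alternative in \eqref{eq:alt} holds, then
$$
|\langle a,J(g)a\rangle|\ge(1-2t^{-2})(t-32\tau^2/t)\ge t-(32\tau^2+2)/t
$$
for some point $a$ of the second net. For fixed $a$, both $\langle g_S,a\rangle$ and $\langle a,J(g)a\rangle$ are centered normal variables with variance at most $1$. There are at most $(d+1)^{2s}$ sets $S$. Therefore
$$
\P(\|J(g)\|>t)\le3(d+1)^{2s}(3t^2)^{8s}\exp\big(-t^2/2+32\tau^2+2\big),
$$
and the theorem follows.
\end{proof}

\end{document}
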